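# No Free Count for Instance-Optimal Moment Estimation in the Add-Remove Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint release of an empirical moment and the dataset size under pure differential privacy in the add-remove model. Transformed noise addition and Bézier mechanisms return the size with bounded error at no extra cost, whereas the known instance-optimal mechanisms do not. We prove that this loss is unavoidable for the mean, variance, and covariance. Releasing the size with root mean squared error $\sigma$ raises the local minimax risk by a term of order $1/\sigma$, and we determine its constant for every privacy level. We then construct a mechanism that attains this trade-off on all nondegenerate datasets at once. Its count error is asymptotically uniform, and its excess risk is asymptotically at least $\sqrt6$ times smaller than that of budget splitting.

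## 1 Introduction

A mean or a variance is usually published together with the number of records behind it. In the add-remove model of differential privacy (DP) (Dwork et al., 2006; Dwork and Roth, 2014), this number is sensitive too, so the two releases share one privacy budget.

For worst-case error, sharing costs nothing. The hourglass mechanism of Kulesza et al. (2024) is asymptotically minimax for the mean, and it computes a count with $O(1)$ error along the way. Fitzsimons et al. (2024) call such a count a free lunch. The Bézier mechanisms for variance and covariance (Takakura et al., 2025) provide one as well.

Takakura (2026) recently showed that these mechanisms are suboptimal on individual datasets. The best normalized error near a dataset is $\Delta^2v_\varepsilon$, where $\Delta$ is the largest influence of one record and $v_\varepsilon$ is the variance of staircase noise. The two-phase estimators of that work attain this value, but the only count they produce has error of order $n^{2/5}$. This leads to our question: *Must an instance-optimal estimator give up the free count? If so, what is the exact price of getting it back?*

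We show that it must, and we compute the price. Suppose that the count has root mean squared error at most $\sigma$. As $n\to\infty$ and then $\sigma\to\infty$, the best normalized error for the moment is

$$
\Delta^2\left(v_\varepsilon+\frac{\lambda_\varepsilon(b)}{\sqrt3\,\sigma}+o(\sigma^{-1})\right).
$$

Here $b\in[0,1]$ compares how far one record can move the statistic in the two directions. The coefficient $\lambda_\varepsilon(b)$ is explicit, and it is positive whenever both directions are possible.

Our contributions are the following.

- We prove a sharp local lower bound for joint estimation. It rules out a free count at every privacy level.
- We construct matching noise and a single mechanism that is optimal near every dataset with $b>0$. We also show that optimal count noise must be asymptotically uniform.
- We show that the obstruction depends on the data domain. For binary records, the count is free when the proportion has an odd denominator.

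### 1.1 Related Work

**Instance optimality and free counts.** The closest works are Takakura (2026), which imposes no requirement on the count, and Kulesza et al. (2024). From the former we take the preliminary phase and the averaging argument that reduces mechanisms to additive noise. The hourglass noise of the latter settles the one-sided case $b=0$, and the block index in our proofs comes from its sampling rule. Neither work bounds the error of the moment from below in terms of the error of the count.

**Optimal noise.** Geng and Viswanath (2016) proved that staircase noise is optimal for one real query. Geng et al. (2015) treated two queries with $\ell_1$ sensitivity and $\ell_1$ loss. Jointly designed noise is known to improve on independent noise (Hardt and Talwar, 2010). Our regime differs in that one coordinate is almost optimal and the other is far noisier.

## 2 Problem Settings

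Fix $R,\varepsilon>0$. A dataset is a finite multiset of records in $[-R,R]$, or in $[-R,R]^2$ for covariance. The target $f$ is the empirical mean $\mu$, variance $v$, or covariance $c$, each normalized by the dataset size. Its moment vector $\theta$ is $\mu$, $(\mu,v)$, or $(\mu_x,\mu_y,c)$, respectively.

A mechanism $A$ is $\varepsilon$-DP if $\Pr[A(D)\in B]\le e^\varepsilon\Pr[A(E)\in B]$ for all measurable $B$ and all $D,E$ that differ by one insertion or deletion. We write $B_k(D)$ for the set of datasets within $k$ such changes of $D$.

**Definition 1 (Local risk with a count).** For $|D|=n>k$, let

$$
\mathcal R^f_{n,k}(D;\sigma)=\inf_{(\hat n,\hat f)}\ \sup_{E\in B_k(D)}n^2\,\mathbb E\big(\hat f(E)-f(E)\big)^2 .
$$

The infimum is over $\varepsilon$-DP mechanisms with values in $\mathbb Z\times\mathbb R$ such that $\mathbb E(\hat n(E)-|E|)^2\le\sigma^2$ for all $E\in B_k(D)$.

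The case $\sigma=\infty$ is the local minimax risk of Takakura (2026). Rounding a real-valued count changes $\sigma$ by at most $1/2$, so integrality does not affect our expansion.

Throughout, $|D_n|=n$, $\theta(D_n)\to\theta$, $k_n\to\infty$, and $k_n/n\to0$.

## 3 Preliminaries

### 3.1 Staircase Noise

Put

$$
q=e^{-\varepsilon},\qquad \tau=\frac{(q(1+q)/2)^{1/3}}{1-q},\qquad \gamma=\tau-\frac q{1-q}\in\Big(0,\frac12\Big).
$$

The *level* of $z\in\mathbb R$ is $\ell(z)=\lceil|z|-\gamma\rceil$, and its *signed level* is $\chi(z)=\operatorname{sgn}(z)\ell(z)$. Staircase noise has density $q^{\ell(z)}/(2\tau)$ and variance

$$
v_\varepsilon=\tau^2+\frac{q}{(1-q)^2}.
$$

This $\gamma$ minimizes the variance among all staircase widths (Geng and Viswanath, 2016).

We use the functions $W(z)=z^2-v_\varepsilon$ and

$$
H(z)=\sum_{i\ge0}q^iW(z+i)=\frac{(z-\gamma)(z-\gamma+2\tau)}{1-q},\qquad
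\Phi(z)=\int_\gamma^zH=\frac{(z-\gamma)^2(z-\gamma+3\tau)}{3(1-q)}.
$$

Both $W$ and $H$ are negative on $[-\gamma,\gamma)$. The function $H$ is positive and increasing on $(\gamma,\infty)$.

### 3.2 Two-Phase Estimation

The influence function $\psi_\theta$ is $x-\mu$, $(x-\mu)^2-v$, or $(x-\mu_x)(y-\mu_y)-c$. Let $\Delta=\max|\psi_\theta|$. Choose $\omega\in\{-1,1\}$ with $\min\omega\psi_\theta=-\Delta$, and define the *balance*

$$
b=\max\{0,\max\omega\psi_\theta\}/\Delta\in[0,1].
$$

Both $\Delta>0$ and $b$ are continuous in $\theta$. If $\theta$ is a limit of empirical moments, the range of $\omega\psi_\theta/\Delta$ is exactly $[-1,b]$.

For the mean, $b=(R-|\mu|)/(R+|\mu|)$. For the variance, $b>0$ whenever $0<v<R^2$. We assume from now on that the limit $\theta$ has $b>0$.

**Fact 2 (Takakura, 2026, Section 5.3 and Appendices D.4 and E.2).** For each $f$, there is a preliminary phase that outputs a budget $\beta\in\{\varepsilon/2,\varepsilon/4,\dots\}$, a count $\bar n\ge1$, and bounded moments $\bar\theta$, with the following properties.

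1. On neighboring datasets, the probabilities of any event $\{\beta=\beta_0,\ (\bar n,\bar\theta)\in B\}$ differ by a factor of at most $e^{\beta_0}$.
2. Uniformly over $|D|=n$, there is an event $\mathcal G$ of this phase with $\Pr[\mathcal G^c]=o(n^{-2})$. On it, $\beta=O(n^{-2/5})$ and $\bar n\ge n/2$. Moreover,

$$
\mathbb E[(\bar n-n)^4\mathbf 1_{\mathcal G}]=O(n^{8/5}),\qquad \mathbb E[\|\bar\theta-\theta(D)\|^4\mathbf 1_{\mathcal G}]=O(n^{-12/5}).
$$

## 4 Sharp Local Lower Bounds

We first pass from mechanisms to additive noise.

**Definition 3 (Admissible noise).** A random pair $(N,Z)\in\mathbb Z\times\mathbb R$ is *$(\varepsilon,b)$-admissible* if

$$
\Pr[(N,Z)\in B]\le e^\varepsilon\Pr[(N,Z)\pm(1,t)\in B]
$$

for all Borel $B$, all $t\in[-1,b]$, and both signs. Let $G_\varepsilon(b,\sigma)$ be the infimum of $\mathbb EZ^2$ over such pairs with $\mathbb EN^2\le\sigma^2$.

**Proposition 4 (Reduction to noise).** For every $\sigma<\infty$,

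$$
\liminf_{n\to\infty}\mathcal R^f_{n,k_n}(D_n;\sigma)\ge\Delta^2G_\varepsilon(b,\sigma).
$$

See Appendix A.1 for the proof.

Next, we define the constant of the trade-off. Put $d=1-b$. A *path* is a sequence of positive integers $(\ell_m)_{m\ge1}$ with $\ell_1=1$ and $\ell_{m+1}\le\ell_m+1$. Set

$$
g(\ell,r)=q^\ell H\big(\ell+\max\{r,\gamma-1\}\big),\qquad
\Theta(\rho)=\inf_{\text{paths}}\sum_{m\ge1}g(\ell_m,\rho-md),\qquad
\phi(x)=\Phi(\min\{x,\gamma\}).
$$

For $M\in\{1,2,\dots,\infty\}$, define

$$
\kappa_M=\min_{|x|\le\gamma}\Big\{\int_{\gamma-1}^x\Theta(\rho)\,d\rho+\sum_{0\le m<M}\phi(x+md)\Big\},\qquad
\lambda_\varepsilon(b)=\frac{\kappa_\infty}{\tau}. \tag{1}
$$

A path may always return to $1$, and $g(1,r)=0$ for $r\le\gamma-1$. Thus only the terms with $\rho-md>\gamma-1$ matter, and $\Theta$ is a minimum of finitely many piecewise quadratics when $b<1$. Proposition 11 evaluates $\lambda_\varepsilon$ further.

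**Theorem 5 (Lower bound on the price of the count).** For all $\varepsilon>0$ and $b\in(0,1]$, we have $\lambda_\varepsilon(b)>0$ and

$$
\liminf_{\sigma\to\infty}\sigma\big(G_\varepsilon(b,\sigma)-v_\varepsilon\big)\ge\frac{\lambda_\varepsilon(b)}{\sqrt3}.
$$

If admissible pairs satisfy $\mathbb EN_\sigma^2\le\sigma^2$ and $\sigma(\mathbb EZ_\sigma^2-v_\varepsilon)\to\lambda_\varepsilon(b)/\sqrt3$, then $N_\sigma/\sigma$ converges in law to the uniform distribution on $[-\sqrt3,\sqrt3]$.

*Proof outline.* Staircase noise spends its whole budget on every move to the next level. A move of length at most $b$ can be caused by an insertion or by a deletion, and the two resulting counts differ by two. If $Z$ were exactly staircase noise, the law of $N$ would therefore have period two, which is impossible.

To make this quantitative, we divide the joint density by $q^{\ell(z)}$ and cut the quotient into superlevel sets. A set that extends over many counts adds almost $2\kappa_\infty$ to the risk, however long it is. The excess risk thus bounds the *height* of the law of $N$. Under a height bound, the uniform law has the smallest second moment. Appendices A.2 and A.3 give the full proof. ∎

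Since $G_\varepsilon(b,\sigma)$ is nonincreasing in $\sigma$, we obtain the answer to our first question.

**Corollary 6 (No free count).** For every $\varepsilon>0$ and $\sigma<\infty$, we have $\liminf_n\mathcal R^f_{n,k_n}(D_n;\sigma)>\Delta^2v_\varepsilon$.

## 5 Joint Estimation via Flat Count Noise

### 5.1 Noise Construction

Theorem 5 suggests drawing $N$ almost uniformly from a long interval. To preserve privacy, the endpoints of the interval must move with $Z$. We call a Borel function $S:\mathbb R\to\mathbb Z$ a *shape* if it satisfies three conditions.

- **(S1)** $S=0$ on $(-\infty,-\gamma)$, and $S\le0$ on $[-\gamma,\gamma]$.
- **(S2)** If $\chi(z')=\chi(z)+1\ge1$ and $z'-z\le1$, then $S(z')\ge S(z)+\mathbf 1\{z'-z\le b\}$.
- **(S3)** $S$ is bounded below, and $K=\sup_{|z-z'|\le1}|S(z)-S(z')|$ is finite.

For an integer $L\ge-2\inf S$, put $\alpha=\varepsilon/(3+2K)$ and $I(z)=[-L-2S(-z),\,L+2S(z)]$. Our noise has the density

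$$
p(N,z)\propto q^{\ell(z)}\exp\Big(-\alpha\operatorname{dist}\big(N+\chi(z),I(z)\big)\Big). \tag{2}
$$

**Lemma 7 (Optimal shape).** There is a shape with $\int_{\mathbb R}q^{\ell(z)}S(z)W(z)\,dz\le\kappa_\infty$. For $b=1$, one can take $S=\max\{\chi,0\}$.

**Proposition 8 (Error of flat count noise).** With this shape, the density (2) is $(\varepsilon,b)$-admissible. As $L\to\infty$,

$$
\mathbb EN^2=\frac{L^2}3+O(L),\qquad \mathbb EZ^2\le v_\varepsilon+\frac{\lambda_\varepsilon(b)}L+O(L^{-2}).
$$

See Appendices B.1 and B.2 for the proofs.

### 5.2 Joint Estimation with Self-Calibration

The parameters $\Delta$ and $b$ depend on the data, so we estimate them first. Assume $\sigma\ge6/\varepsilon$, which ensures that the noise in Step 3 exists.

**Algorithm 1 (Joint estimation).**

1. Run the phase of Fact 2. Compute $\bar f,\bar\psi,\bar\Delta,\bar\omega,\bar b$ from $\bar\theta$.
2. Set $b'=\min\{1,\beta\lceil\bar b/\beta\rceil\}$.
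3. Draw $(N,Z)$ from an $(\varepsilon-\beta,b')$-admissible law with $\mathbb EN^2\le\sigma^2$ and $\mathbb EZ^2\le G_{\varepsilon-\beta}(b',\sigma)+\beta$. This law is fixed in advance for each of the countably many pairs $(\beta,b')$.
4. Return $\hat n=|D|+N$ and the projection $\hat f$ of $\bar f+\big(\sum_{y\in D}\bar\psi(y)+\bar\omega\bar\Delta Z\big)/\bar n$ onto the range of $f$.

**Proposition 9 (Privacy).** Algorithm 1 is $\varepsilon$-DP, and $\mathbb E(\hat n-|D|)^2\le\sigma^2$ on every dataset.

**Theorem 10 (Optimality for joint estimation).** Let $f\in\{\mu,v,c\}$, $b>0$, and $\sigma\ge6/\varepsilon$. Then

$$
\lim_{n\to\infty}\mathcal R^f_{n,k_n}(D_n;\sigma)=\Delta^2G_\varepsilon(b,\sigma),
$$

and Algorithm 1 attains this limit along every such sequence $(D_n)$. As $\sigma\to\infty$,

$$
G_\varepsilon(b,\sigma)=v_\varepsilon+\frac{\lambda_\varepsilon(b)}{\sqrt3\,\sigma}+o(\sigma^{-1}).
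$$

See Appendix B.3 for the proofs.

**Comparison with Budget Splitting.** The standard approach releases the count with geometric noise, at a budget of about $\sqrt2/\sigma$, and spends the rest on the moment. Its excess over $v_\varepsilon$ is $(\sqrt2|v'_\varepsilon|+o(1))/\sigma$, where $v'_\varepsilon=dv_\varepsilon/d\varepsilon$. The next result, proved in Appendix C, makes the comparison explicit.

**Proposition 11 (Values of the constant).** The function $\lambda_\varepsilon$ is nondecreasing on $(0,1]$, and the following hold.

1. $\lambda_\varepsilon(1)=|v'_\varepsilon|$.
2. If $b\le\min\{1/2,2\gamma\}$, then $\lambda_\varepsilon(b)=\tau^{-1}\min_{\gamma-b\le x\le\gamma}\{\Phi(x)+q\Phi(x+b)\}$. In particular, $\lambda_\varepsilon(b)\sim b^2/(2\sinh\varepsilon)$ as $b\to0$.
3. If $b<1$, then $\lambda_\varepsilon(b)\le1/\big(2(1-q)(1-b)\big)$.

Budget splitting therefore inflates the leading excess risk by a factor of at least $\sqrt6$, with equality at $b=1$. For fixed $b<1$, the factor is $\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$, because $|v'_\varepsilon|\sim4/\varepsilon^3$. For the mean at $\varepsilon=1$, the formulas give the following coefficients of $\Delta^2/\sigma$.

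| Mean | $b$ | Budget splitting | Optimal |
|---|---|---|---|
| $0$ | $1$ | $5.65$ | $2.31$ |
| $\pm R/3$ | $1/2$ | $5.65$ | $0.065$ |

## 6 Binary Records

The lower bound uses insertions and deletions that move the statistic by the same amount. For records in $\{0,1\}$, such pairs usually do not exist. We show, at the level of additive noise, that the answer then depends on arithmetic.

Let the proportion be $a/s\in(0,1)$, in lowest terms. One insertion changes the centered sum $\sum_{x\in D}(sx-a)$ by $s-a$ or $-a$. Call a law $\nu$ on $\mathbb Z$ *private* if it has finite variance and changes by a factor of at most $e^\varepsilon$ under these shifts. Say that $\nu$ *carries a free count* if it is the $Z$-marginal of a law on $\mathbb Z^2$ that has $\mathbb EN^2<\infty$ and changes by a factor of at most $e^\varepsilon$ under the shifts $\pm(1,s-a)$ and $\pm(1,-a)$.

**Theorem 12 (Parity).** If $s$ is odd, every private law carries a free count. If $s$ is even, then for every private law there is a private law of no larger variance that does not.

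*Proof outline.* The shifts define a graph on a cylinder, and the count changes by $s$ around the cylinder. When $s$ is odd, a cycle around the cylinder has odd length, so it cannot spend the full budget on each edge. The unused budget pays for the count. Appendix D gives the full proof. ∎

## 7 Conclusion

We showed that instance optimality for the mean, variance, and covariance of interval-valued data is incompatible with a count of bounded error, except when the influence of a record is one-sided. The excess risk is $\Delta^2\lambda_\varepsilon(b)/(\sqrt3\sigma)$ to leading order, and attaining it requires flat count noise. Two questions remain open. We have no closed form for $G_\varepsilon(b,\sigma)$ at a fixed $\sigma$. For binary records with an even denominator, we do not know when *every* optimal law lacks a free count.

## A Proofs of the Local Lower Bounds

Two points of $\mathbb Z\times\mathbb R$ are *adjacent* if they differ by $\pm(1,t)$ for some $t\in[-1,b]$. Given an admissible pair, we may add to $Z$ an independent Gaussian of arbitrarily small variance. The result has a density $p$ whose values at any two adjacent points differ by a factor of at most $e^\varepsilon$. It is positive everywhere, since any two points are joined by a chain of adjacent points. We call this step *smoothing*.

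We also record some properties of (1).

- The function $\Theta$ is nonnegative and nondecreasing, because each $g(\ell,\cdot)$ is.
- The function $\phi$ is nonincreasing on $[-\gamma,\infty)$ and positive on $[-\gamma,\gamma)$.
- We have $\Theta(\rho)\ge qH(\rho+b)>0$ for $\rho>\gamma-b$. Hence $\kappa_1>0$.
- The objectives in (1) for finite $M$ are continuous on a compact interval and increase with $M$. Hence $\kappa_M\uparrow\kappa_\infty$.
- Taking $x=\gamma$ and the path $\ell_m=m$ shows that $\kappa_\infty<\infty$.

### A.1 Reduction to Noise

*Proof of Proposition 4.* Assume that the lower limit $\mathcal R_*$ is finite. Pass to a subsequence and choose feasible mechanisms whose risks tend to $\mathcal R_*$. Choose distinct records $y_1,y_2,\dots$ such that the numbers $t_i=\omega\psi_\theta(y_i)/\Delta$ are dense in $[-1,b]$.

Fix $m$. Let the multiset $Y$ contain $y_1,\dots,y_m$ with independent multiplicities, each uniform on $\{0,\dots,m-1\}$. For large $n$, the dataset $E=D_n\cup Y$ lies in $B_{k_n}(D_n)$. Define

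$$
N=\hat n(E)-|E|,\qquad Z=\frac\omega\Delta\Big(n\big(\hat f(E)-f(D_n)\big)-\sum_{y\in Y}\psi_\theta(y)\Big).
$$

Expanding the moments gives $n(f(E)-f(D_n))=\sum_{y\in Y}\psi_{\theta(D_n)}(y)+O(|Y|^2/n)$. Thus $\mathbb EN^2\le\sigma^2$ and $\Delta^2\mathbb EZ^2\le\mathcal R_*+o(1)$.

Changing the multiplicity of $y_i$ by one changes the subtracted terms by $\pm(1,t_i)$. The new multiplicity is out of range with probability $1/m$. Privacy therefore gives, for $i\le m$ and continuous $F:\mathbb Z\times\mathbb R\to[0,1]$,

$$
\mathbb EF(N,Z)\le e^\varepsilon\,\mathbb EF\big((N,Z)\pm(1,t_i)\big)+1/m .
$$

The laws are tight. Take weak subsequential limits as $n\to\infty$ and then as $m\to\infty$. In the limit, the inequality holds without the term $1/m$ for all $t_i$, and by continuity for all $t\in[-1,b]$. The limit is therefore admissible. By Fatou's lemma, it satisfies $\mathbb EN^2\le\sigma^2$ and $\Delta^2\mathbb EZ^2\le\mathcal R_*$. ∎

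### A.2 Cost of a Superlevel Set

Write a point $(N,z)$ as $[j,\chi,r]$, where

$$
\chi=\chi(z),\qquad j=N+\chi,\qquad r=z-\chi .
$$

We call $j$ its *block*. The offset $r$ ranges over $[-\gamma,\gamma]$ if $\chi=0$, and over $(\gamma-1,\gamma]$ if $\chi\ge1$. For $U\subseteq\mathbb Z\times\mathbb R$, define

$$
\operatorname{mass}(U)=\int_Uq^{\ell(z)},\qquad \operatorname{cost}(U)=\int_Uq^{\ell(z)}W(z),
$$

using counting measure times Lebesgue measure. A whole block has mass $2\tau$ and cost zero.

Call $U$ *outward closed* if, together with any point, it contains all adjacent points of the next higher level. For $\ell\ge0$ and $r'\in(\gamma-1,\gamma]$, such a set satisfies

$$
[j,\ell,r]\in U\ \Longrightarrow\
\begin{cases}[j,\ell+1,r']\in U&\text{if }r'\le r,\\ [j+2,\ell+1,r']\in U&\text{if }r'\le r-d.\end{cases} \tag{3}
$$

Indeed, in the original coordinates these moves are $(-1,1+r'-r)$ and $(1,1+r'-r)$.

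A block is *active* if it contains a point of $U$ of level zero. For $0<\eta<1$, let $T_\eta$ be the set of points with $|z|\in\bigcup_{i\ge0}(\gamma+i,\gamma+i+\eta)$.

**Lemma 13.** Let $U$ be an outward closed Borel set that meets only blocks of one parity. Suppose that $\int_Uq^\ell|W|<\infty$ and that $U$ has $M<\infty$ active blocks. Let $U^\circ$ be its part in the inactive blocks. Then:

1. $\operatorname{cost}(U)\ge(1-q)H(\gamma+\eta)\operatorname{mass}(U^\circ\setminus T_\eta)$.
2. If $M\ge1$, then $\operatorname{cost}(U)\ge2\kappa_M$.

*Proof.* **Step 1: separating the two sides.** For an active block $j$, let $x_j$ and $x_j'$ be the supremum and infimum of its level-zero offsets in $U$. Since $W<0$ on level zero, these points have cost at least

$$
\int_{x_j'}^{x_j}W=\int_0^{x_j}W+\int_0^{-x_j'}W .
$$

Let $C_+$ be the sum of $\int_0^{x_j}W$ over the active blocks, plus the cost of $U\cap\{\chi\ge1\}$. Let $C_-$ be the same quantity for $-U$. Then $\operatorname{cost}(U)\ge C_++C_-$. The set $-U$ satisfies the same hypotheses as $U$, so it suffices to bound $C_+$.

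For $r\in(\gamma-1,\gamma]$, define the *entry level* $e_j(r)$ as follows. It is $0$ if $j$ is active and $r<x_j$. Otherwise, it is the least $\ell\ge1$ with $[j,\ell,r]\in U$, or $\infty$ if there is none.

By (3), the points $[j,\ell,r]\in U$ with $\ell\ge1$ form a ray that starts at level $\max\{e_j(r),1\}$. A ray starting at level $\ell$ contributes $g(\ell,r)\,dr$ to the cost. For $|x|\le\gamma$, we have

$$
\int_0^xW+\int_{\gamma-1}^xg(1,r)\,dr=\phi(x). \tag{4}
$$

To see this, note that both sides have derivative $H(x)$. At $x=\gamma$, the left side is half the cost of a block, so both sides vanish. With the convention $g(0,r)=g(\infty,r)=0$, it follows that

$$
C_+=\sum_{j\text{ active}}\phi(x_j)+\int_{\gamma-1}^\gamma\sum_jg\big(e_j(r),r\big)\,dr. \tag{5}
$$

All terms in (5) are nonnegative. A ray outside $T_\eta$ that starts at level $\ell$ has mass $q^\ell/(1-q)$ and cost at least $q^\ell H(\gamma+\eta)$. Applying this to $C_+$ and $C_-$ proves the first claim.

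**Step 2: sorting the blocks.** Let $e_{(i)}(r)$ be the $i$-th smallest of the entry levels $e_j(r)$. We claim that, if $r-d>\gamma-1$,

$$
e_{(i+1)}(r-d)\le e_{(i)}(r)+1. \tag{6}
$$

Suppose that a set $A$ of $i$ blocks has entry level at most $\ell$ at offset $r$. By (3), every block in $A\cup(A+2)$ has entry level at most $\ell+1$ at offset $r-d$. For a block of entry level zero, apply (3) to one of its level-zero points with offset above $r$. The set $A\cup(A+2)$ has at least $i+1$ elements, which proves (6).

**Step 3: extracting paths.** Order the $x_j$ as $x_{(1)}\ge\dots\ge x_{(M)}$, and put

$$
x=\max_{i\le M}\{x_{(i)}-(M-i)d\}\in[-\gamma,\gamma].
$$

Since $\phi$ is nonincreasing, the first sum in (5) is at least $\sum_{0\le m<M}\phi(x+md)$.

In the second term, sum over the order statistics, and substitute $r=r_i:=\rho+(M-i)d$ in the $i$-th summand. This term is then at least

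$$
\int_{\gamma-1}^x\ \sum_{i\ge1:\ r_i\in(\gamma-1,\gamma]}g\big(e_{(i)}(r_i),r_i\big)\,d\rho .
$$

Fix $\rho\in(\gamma-1,x)$. By the definition of $x$, some $i\le M$ has $r_i<x_{(i)}$, that is, $e_{(i)}(r_i)=0$. Take the largest such $i$. The levels $e_{(i+m)}(r_i-md)$ with $m\ge1$ are positive as long as $r_i-md>\gamma-1$. By (6), they form the beginning of a path. If it is finite, continue it with ones at no cost.

The inner sum is therefore at least $\Theta(r_i)\ge\Theta(\rho)$. By (1), $C_+\ge\kappa_M$. The same bound for $C_-$ proves the second claim. ∎

### A.3 Lower Bound on the Price of the Count

*Proof of Theorem 5.* Positivity follows from $\kappa_\infty\ge\kappa_1>0$.

Take an admissible pair with $\mathbb EN^2\le\sigma^2$ and $\mathbb EZ^2<\infty$, and smooth it with variance $\sigma^{-2}$. Let $p$ be the resulting density. Put $\delta=\mathbb EZ^2-v_\varepsilon$ and $J=N+\chi(Z)$.

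For $t>0$, the set $U_t=\{p>tq^\ell\}$ is outward closed. A move to the next higher level preserves the parity of the block. Hence the parts $U_t^0$ and $U_t^1$ of $U_t$ in the even and odd blocks are outward closed too.

We have $\int_{U_t}q^\ell|W|\le\mathbb E|W(Z)|/t<\infty$. An active block $j$ forces $\Pr[N=j-1]\ge qt$, so there are finitely many active blocks. Thus Lemma 13 applies to both parts. By Fubini's theorem,

$$
\int_0^\infty\operatorname{mass}(U_t)\,dt=1,\qquad \int_0^\infty\big(\operatorname{cost}(U_t^0)+\operatorname{cost}(U_t^1)\big)\,dt=\delta. \tag{7}
$$

In particular $\delta>0$, since $U_t$ has an active block for small $t$.

Fix $M$ and $\eta$. Call block $j$ *regular at $t$* if it is active in $U_t$ and at least $M$ blocks of its parity are active. Define

$$
\pi(j)=\int_0^\infty\mathbf 1\{j\text{ is regular at }t\}\operatorname{mass}(U_t\cap\text{block }j)\,dt\le\Pr[J=j].
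$$

A block has mass at most $2\tau$, and a part containing a regular block has cost at least $2\kappa_M$. Consecutive blocks belong to different parts, so (7) gives

$$
\pi(j)+\pi(j+1)\le\zeta:=\tau\delta/\kappa_M\qquad\text{for all }j. \tag{8}
$$

The mass omitted from $\pi$ has three sources.

- The set $T_\eta$ has probability at most $e^\varepsilon\eta$, since the density of $Z$ varies by a factor of at most $e^\varepsilon$ on each unit interval.
- Inactive blocks outside $T_\eta$ contribute at most $\delta/((1-q)H(\gamma+\eta))$, by Lemma 13.
- A part with between $1$ and $M-1$ active blocks has active mass at most $2\tau M$ and cost at least $2\kappa_1$. Such blocks contribute at most $\tau M\delta/\kappa_1$.

Hence $\pi(\mathbb Z)\ge1-e^\varepsilon\eta-O(\delta)$, with a constant that depends only on $\varepsilon,b,M,\eta$. By (8), $\pi([-y,y])\le(y+1)\zeta$. Therefore

$$
\mathbb EJ^2\ge\int_0^\infty2y\big(\pi(\mathbb Z)-\zeta-\zeta y\big)_+dy\ge\frac{(1-e^\varepsilon\eta-O(\delta))_+^3}{3\zeta^2}.
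$$

On the other hand, $|J-N|\le|Z|+1$ gives $\sqrt{\mathbb EJ^2}\le\sigma+\sqrt{v_\varepsilon+\delta}+1$. Along any sequence with $\sigma\to\infty$ and $\sigma\delta$ bounded, we conclude that

$$
\liminf\sigma\delta\ge\frac{\kappa_M}{\sqrt3\,\tau}(1-e^\varepsilon\eta)_+^{3/2}.
$$

Letting $\eta\to0$ and $M\to\infty$ proves the lower bound.

Now suppose that $\sigma\delta\to\kappa_\infty/(\sqrt3\tau)$. The variables $N/\sigma$ are tight and have the same weak limits as $J/\sigma$. By (8), any such limit gives an open interval of length $y$ probability at most

$$
\frac{\kappa_\infty}{\kappa_M}\cdot\frac{y}{2\sqrt3}+e^\varepsilon\eta .
$$

Since $M$ and $\eta$ are arbitrary, the limit has a density bounded by $1/(2\sqrt3)$. Its second moment is at most one. Among densities with this bound, the uniform density on $[-\sqrt3,\sqrt3]$ is the unique minimizer of the second moment, and that minimum is one. So the limit is uniform. ∎

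## B Proofs for Joint Estimation

### B.1 Construction of the Shape

*Proof of Lemma 7.* **Case $b=1$.** Here $d=0$, so the minimum in (1) for $M=\infty$ is at $x=\gamma$. For $\rho>\gamma-1$, all the numbers $g(\ell,\rho)$ with $\ell\ge1$ are positive. A path with a finite sum is therefore unbounded, and it visits every level. Thus $\Theta(\rho)=\sum_{\ell\ge1}g(\ell,\rho)$, and

$$
\kappa_\infty=\int_\gamma^\infty\ell(z)\,q^{\ell(z)}W(z)\,dz. \tag{9}
$$

The function $S=\max\{\chi,0\}$ satisfies (S1)–(S3) and has this integral.

**Case $b<1$.** We first choose optimal paths monotonically, by the lattice argument of Topkis (1978). For $\rho\le\gamma$, it suffices to consider the finitely many paths that equal one after step $\lceil1/d\rceil$. They are closed under coordinatewise minimum and maximum. The sum $\Sigma_\rho(P)=\sum_mg(P_m,\rho-md)$ satisfies

$$
\Sigma_\rho(P\wedge P')+\Sigma_\rho(P\vee P')=\Sigma_\rho(P)+\Sigma_\rho(P').
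$$

Hence it has a least minimizer, which we denote by $(\ell_m(\rho))_m$.

For $1\le\ell\le\ell'$, the difference

$$
g(\ell,r)-g(\ell',r)=\sum_{\ell\le i<\ell'}q^iW\big(i+\max\{r,\gamma-1\}\big)
$$

is nondecreasing in $r$. If $P$ and $P'$ are the least minimizers at $\rho<\rho'$, it follows that

$$
\Sigma_\rho(P\wedge P')-\Sigma_\rho(P)\le\Sigma_{\rho'}(P\wedge P')-\Sigma_{\rho'}(P)=\Sigma_{\rho'}(P')-\Sigma_{\rho'}(P\vee P')\le0 .
$$

So $P\le P'$, and each $\ell_m(\rho)$ is nondecreasing in $\rho$.

Let $x$ attain $\kappa_\infty$. Put $S(z)=0$ for $z<-\gamma$. For $z=\ell+r$ with $\chi(z)=\ell\ge0$, put

$$
S(z)=\#\{m\ge1:\ r+md\le x,\ \ell_m(r+md)\le\ell\}-\#\{m\ge0:\ r>x+md\}.
$$

This function is bounded, and the first set is empty when $\ell=0$. This gives (S1) and (S3).

The right side is nondecreasing in $\ell$ and nonincreasing in $r$. For (S2), it remains to show that it grows by at least one when $(\ell,r)$ is replaced by $(\ell+1,r-d)$.

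- If $r>x$, the second set loses one element.
- If $r\le x$, each $m$ in the first set yields the element $m+1$ of the new first set, by the path condition. The new set also contains $1$, since $\ell_1=1$.

Finally, we sum $q^\ell W(\ell+r)$ over the levels and integrate over $r$. The second set, with its minus sign, contributes $\sum_{m\ge0}\phi(x+md)$. The first set contributes

$$
\sum_{m\ge1}\int_{\gamma-1<r\le x-md}g\big(\ell_m(r+md),r\big)\,dr\le\int_{\gamma-1}^x\Theta(\rho)\,d\rho .
$$

The total is at most $\kappa_\infty$. ∎

### B.2 Analysis of the Noise

*Proof of Proposition 8.* Let $u$ and $u'$ be the distances in (2) at adjacent points $(N,z)$ and $(N',z')$. The blocks of these points differ by at most three, and each endpoint of $I$ moves by at most $2K$. Hence $\alpha|u-u'|\le\varepsilon$. This settles the case of equal levels.

Suppose that $\ell(z')=\ell(z)+1$. The density is symmetric under negation, so we may assume $z'>0$. Then $\chi(z')=\chi(z)+1\ge1$. By (S1), $S(-z')=0\ge S(-z)$. There are two cases.

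- If $N'=N-1$, the block is unchanged. By (S2), $I(z')\supseteq I(z)$.
- If $N'=N+1$, the block increases by two and $z'-z\le b$. By (S2), $I(z')\supseteq I(z)+2$.

In both cases $u'\le u$. The density ratio $qe^{\alpha(u-u')}$ thus lies in $[q,1]$, which proves admissibility.

Summing (2) over $N$ shows that $Z$ has density proportional to

$$
q^{\ell(z)}\big(2L+\coth(\alpha/2)+2S(z)+2S(-z)\big).
$$

Since $\int q^\ell W=0$ and $\int q^\ell=2\tau$, we obtain

$$
\mathbb EZ^2-v_\varepsilon=\frac{4\int q^\ell SW}{4\tau L+O(1)}\le\frac{\lambda_\varepsilon(b)}L+O(L^{-2}).
$$

By (S3), $|S(z)|=O(1+|z|)$. Hence $\sum_NN^2e^{-\alpha u}=2L^3/3+O\big(L^2(1+|z|)^3\big)$. Integrating against $q^{\ell(z)}$ and dividing by $4\tau L+O(1)$ gives $\mathbb EN^2=L^2/3+O(L)$. ∎

### B.3 Privacy and Error Analysis

The density $p_0\propto e^{-\varepsilon(|N|+|z|)/4}$ is $(\varepsilon/2,1)$-admissible. Both of its second moments are at most $32/\varepsilon^2<\sigma^2$. So Step 3 of Algorithm 1 is well defined, and its value of $\mathbb EZ^2$ is uniformly bounded.

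*Proof of Proposition 9.* Fix the preliminary output. One insertion changes $\big(|D|,\ \bar\omega\sum_{y\in D}\bar\psi(y)/\bar\Delta\big)$ by $(1,t)$ with $t\in[-1,b']$. Adding $(N,Z)$ to this pair is therefore $(\varepsilon-\beta)$-DP. Multiply this bound by the factor $e^\beta$ of Fact 2 and sum over $\beta$. This shows that the joint release is $\varepsilon$-DP, and the output is a function of it. The bound on the count holds conditionally on every preliminary output. ∎

*Proof of Theorem 10.* Proposition 8 with $L=\sqrt3\sigma-O(1)$, together with Theorem 5, gives the expansion of $G_\varepsilon$. By Proposition 4, it remains to bound the risk of Algorithm 1.

We first show that

$$
\limsup_{\varepsilon'\uparrow\varepsilon,\ b'\to b}G_{\varepsilon'}(b',\sigma)\le G_\varepsilon(b,\sigma). \tag{10}
$$

Take a nearly optimal pair, smooth it, and mix in a small multiple of $p_0$. The resulting density $p$ is admissible, nearly optimal, and has $\mathbb EN^2<\sigma^2$.

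The density proportional to $p^{1-t}p_0^t$ is $(\varepsilon-t\varepsilon/2,b)$-admissible. Since $p^{1-t}p_0^t\le p+p_0$, its second moments tend to those of $p$ as $t\downarrow0$. Multiplying $Z$ by $\max\{1,b'/b\}$ makes it admissible for $b'$. This proves (10).

Now take any sequence $E_n\in B_{k_n}(D_n)$ and write $n'=|E_n|$. Then $n'/n\to1$ and $\theta(E_n)\to\theta$. Before projection, the error of Algorithm 1 on $E_n$ is

$$
\frac{(\bar n-n')(\bar f-f(E_n))+n'\xi+\bar\omega\bar\Delta Z}{\bar n}.
$$

Here $\xi$ is $0$, $(\bar\mu-\mu)^2$, or $(\bar\mu_x-\mu_x)(\bar\mu_y-\mu_y)$ for the three statistics, with the means taken on $E_n$.

By Fact 2 and the Cauchy–Schwarz inequality, the first two terms of the numerator have $L^2$ norm $O(n^{-1/5})$ on $\mathcal G$. On this event $n/\bar n$ is bounded. Also, $(n/\bar n,\bar\Delta,\beta,b')\to(1,\Delta,0,b)$ in probability. By (10) and boundedness,

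$$
\limsup_{n\to\infty}\mathbb E\big[(n\bar\Delta Z/\bar n)^2\mathbf 1_{\mathcal G}\big]\le\Delta^2G_\varepsilon(b,\sigma).
$$

Projection does not increase the error, and it limits the contribution of $\mathcal G^c$ to $O(n^2\Pr[\mathcal G^c])=o(1)$. The triangle inequality in $L^2$ completes the proof. ∎

## C Evaluation of the Constant

*Proof of Proposition 11.* The function $G_\varepsilon(b,\sigma)$ is nondecreasing in $b$. By Theorem 10, so is $\lambda_\varepsilon(b)$.

**Claim 1.** By (9), $\lambda_\varepsilon(1)=\operatorname{Cov}(\ell(T),T^2)$ for staircase noise $T$. This covariance is minus the $\varepsilon$-derivative of the staircase variance at fixed $\gamma$. Since $\gamma$ minimizes that variance, the derivative equals $v'_\varepsilon$.

**Claim 2.** For $d\ge1/2$, only the first step of a path matters. So $\Theta(\rho)=qH(\rho+b)$ for $\gamma-b<\rho\le\gamma$, and $\Theta(\rho)=0$ for smaller $\rho$. The objective in (1) is thus nonincreasing on $[-\gamma,\gamma-b]$, and it equals $\Phi(x)+q\Phi(x+b)$ on $[\gamma-b,\gamma]$.

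Near $\gamma$, we have $\Phi(z)\sim\tau(z-\gamma)^2/(1-q)$. Minimizing the resulting quadratic gives $\lambda_\varepsilon(b)\sim qb^2/(1-q^2)=b^2/(2\sinh\varepsilon)$.

**Claim 3.** Take $x=0$ and the constant path. By the monotonicity of $g(1,\cdot)$ and (4),

$$
\Theta(0)\le\frac1d\int_{\gamma-1}^0g(1,r)\,dr=\frac{\phi(0)}d .
$$

Hence

$$
\kappa_\infty\le\frac{(1-\gamma)\phi(0)}d+\Big(1+\frac\gamma d\Big)\phi(0)\le\frac{2\phi(0)}d .
$$

The claim follows from $\phi(0)\le\gamma^2\tau/(1-q)$ and $\gamma<1/2$. ∎

## D Proof for Binary Records

*Proof of Theorem 12.* Let $\Gamma$ be the graph on $\mathbb Z$ with steps $s-a$ and $-a$. Give these steps the *increment* $\iota=1$, and their reverses the increment $\iota=-1$. A private law has the form $\nu=q^h$, where $h$ changes by at most one along each edge.

**Odd $s$.** For $t\in[0,1)$, the integer function $h_t=\lfloor h+t\rfloor$ also changes by at most one along each edge. Moreover, $\nu\propto\int_0^1q^{h_t-t}\,dt$. Fix $t$, and call an edge *flat* if $h_t$ agrees at its two ends.

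The map $(i,j)\mapsto(s-a)i-aj$ identifies $\Gamma$ with the square grid modulo the vector $(a,s-a)$. So $\Gamma$ is drawn without crossings on a cylinder. A closed walk that winds $m$ times around the cylinder has total increment $ms$.

A simple cycle on a cylinder has $|m|\le1$. If $|m|=1$, the cycle has odd length, so it contains a flat edge.

Give each step the weight $\mathbf 1_{\text{flat}}-\iota/s$. A closed walk decomposes into simple cycles and pairs of opposite steps, so its total weight is nonnegative. The least weight $w(z)\in s^{-1}\mathbb Z$ of a walk from $0$ to $z$ is therefore finite. Along each step $z\to z'$, comparison in both directions gives

$$
|w(z')-w(z)+\iota/s|\le\mathbf 1_{\text{flat}} .
$$

It follows that $h_t(z)+|N/s+w(z)|$ changes by at most one under each joint shift. Indeed, the first term changes only on edges that are not flat, and the second only on flat edges. Put

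$$
p_t(N,z)=q^{h_t(z)+|N/s+w(z)|}.
$$

Since $sw(z)$ is an integer, $\sum_Np_t(N,z)=q^{h_t(z)}\sum_Nq^{|N|/s}$. So the law proportional to $\int_0^1q^{-t}p_t\,dt$ satisfies the joint privacy constraints and has marginal $\nu$.

Finally, $|w(z)|$ is at most twice the distance from $0$ to $z$ in $\Gamma$, which is $O(|z|)$. Given $t$ and $Z$, the variable $N+sw(Z)$ has a fixed two-sided geometric law. Hence $\mathbb EN^2<\infty$.

**Even $s$.** Both steps are odd. For $t\in[0,2)$, the function $h_t(z)=2\lfloor(h(z)+z+t)/2\rfloor-z$ therefore changes by exactly one along every edge. Again $\nu\propto\int_0^2q^{h_t-t}\,dt$. Some law $\nu_t\propto q^{h_t}$ in this mixture has variance at most that of $\nu$, and it is private.

Suppose that a joint law $p$ with marginal $\nu_t$ satisfies the privacy constraints. Orient an edge $z\to z'$ so that $\nu_t(z')=q\nu_t(z)$. Then $p(N+\iota,z')\ge q\,p(N,z)$ for all $N$, and summing over $N$ forces equality. So every step translates the conditional law of $N$ by its increment. Along a closed walk of total increment $s$, we obtain a probability law on $\mathbb Z$ with period $s$, which is impossible. ∎
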